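\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A First-Crossing Proof of the Lagrangian Test for Energy Storage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xu, Korp\aa s, Botterud and O'Sullivan that compares a trial price with the Lagrangian multiplier of a convex storage problem by one forward simulation. The proof inspects a single time step, the first at which the simulated state of charge crosses the optimal one. It allows piecewise linear operating costs and needs no classification of optimal trajectories. If the simulation does not land exactly on a bound before it stops, the theorem follows for every real trial price and every multiplier. If it does, the theorem follows for a suitable multiplier, hence as stated when the multiplier is unique, provided that the trial price is nonnegative, the storage is lossless, or all state-of-charge multipliers are nonnegative. An example shows that the original statement is false without these qualifications.
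\end{abstract}

\section{Introduction}

A storage device under look-ahead control solves a new multi-period problem at every step, and its next action is governed by one number, the marginal value $\theta_0$ of stored energy. Xu, Korp\aa s, Botterud and O'Sullivan~\cite[Theorem~3]{xu} locate this number with a simple test. The device is simulated at a constant trial price $x$, with its energy limits ignored. An overflow indicates $x\ge\theta_0$, a shortage indicates $x\le\theta_0$, and the terminal cost decides when neither occurs.

The difficulty in justifying the test is that the optimal price varies over time, and may jump whenever the storage is full or empty. The proof in~\cite{xu} first identifies the optimal control with the policy evaluated at the optimal price. It then distinguishes three types of optimal trajectory, converts an ordering of prices into an ordering of whole trajectories, and checks the five conditions of the theorem for each type. It does not treat ties, and its initial identification can fail for piecewise linear costs (Section~IV-A).

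The closest earlier work is by Cruise, Gibbens and Zachary~\cite{cgz} and Cruise, Flatley, Gibbens and Zachary~\cite{cfgz}. For a fixed final level, they already sort trial prices by the bound violated first. They construct a solution from the threshold price by a continuity argument and an induction over constant-price segments, with extra care for costs that are not strictly convex. We borrow from them the joining of such segments at a bound, an idea that goes back to the production plans of Modigliani and Hohn~\cite{mh}. In that setting Lieber~\cite{lieber} derived planning horizons from a nonintersection property of extrapolated solutions. Marginal values can also be obtained by propagating entire value functions, as in recent work of Girard~\cite{girard}.

Stopping at a first crossing is a standard device in comparison arguments. This paper applies it to the test, with the following results:
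\begin{enumerate}
\item We prove the theorem by comparing controls at just one time step. The earlier states are ordered by the definition of that step, so no ordering has to be propagated and the three types of optimal trajectory disappear.
\item We settle ties, in which the simulation lands exactly on a bound, with one splice. This requires a nonnegative trial price, lossless storage or nonnegative multipliers, and may change a multiplier that is not unique.
\item We show by example that neither qualification on ties can be dropped.
\end{enumerate}

Section~II sets up the problem, Section~III states the results, Section~IV gives the examples, and Section~V concludes. The main proof is in the Appendix.

\section{Formulation and Preliminaries}

\subsection{Problem Formulation}

We use the model of~\cite{xu}. With $t\in\mathcal T=\{1,\dots,T\}$ and $e_0$ given, it reads
\begin{subequations}\label{prob}
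\begin{gather}
\min\ \sum_{t=1}^T O_t(p_t)+C_T(e_T)\quad\text{s.t.}\\
p_t=p_t^+-p_t^-,\qquad p_t^+,p_t^-\in[0,P],\\
e_t-e_{t-1}=-p_t^+/\eta+p_t^-\eta\ :\ \theta_{t-1},\label{dyn}\\
0\le e_t\le E,
\end{gather}
\end{subequations}
where
\begin{enumerate}
\item $p_t^+$ is the discharge, $p_t^-$ the charge, and $e_t$ the state of charge (SoC);
\item $P,E>0$ are the ratings and $\eta\in(0,1]$ is the efficiency;
\item $O_t:\mathbb R\to\mathbb R$ is convex, with right derivative $o_t$ and subdifferential $\partial O_t$;
\item $C_T:\mathbb R\to\mathbb R$ is convex, with derivative $c_T$;
\item $\theta_{t-1}$ is the multiplier of \eqref{dyn}, which we call a price.
\end{enumerate}
The non-convex requirement $p_t^+p_t^-=0$ is relaxed. When it holds, the SoC changes by $d(p_t)$, where
\[
d(p)=-\max\{p,0\}/\eta-\min\{p,0\}\,\eta
\]
is strictly decreasing.

\subsection{Karush-Kuhn-Tucker Conditions}

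In~\cite{xu}, $\theta_0$ is defined by the Karush-Kuhn-Tucker (KKT) conditions of \eqref{prob}, with $p_t^+$ and $p_t^-$ taken to be the positive and negative parts of $p_t$. We write the same conditions with the inequality multipliers eliminated. Say that a price $\theta$ \emph{supports} $p\in[-P,P]$ at time $t$ if some $g\in\partial O_t(p)$ satisfies
\begin{equation}\label{supp}
\begin{aligned}
g&\le-\theta/\eta&&\text{if }p>0,& g&\ge-\theta/\eta&&\text{if }p<P,\\
g&\le-\theta\eta&&\text{if }p>-P,& g&\ge-\theta\eta&&\text{if }p<0.
\end{aligned}
\end{equation}
The first row is stationarity and complementary slackness for $p_t^+$, and the second is the same for $p_t^-$.

A \emph{KKT solution} consists of controls $p_t^*\in[-P,P]$, states $e_t^*=e_{t-1}^*+d(p_t^*)\in[0,E]$ starting from $e_0^*=e_0$, and prices $\theta_0,\dots,\theta_T$ such that, for all $t\in\mathcal T$:
\begin{itemize}
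\item (K1) $\theta_{t-1}$ supports $p_t^*$ at time $t$;
\item (K2) $\theta_t<\theta_{t-1}$ only if $e_t^*=0$, and $\theta_t>\theta_{t-1}$ only if $e_t^*=E$;
\item (K3) $\theta_T=-c_T(e_T^*)$.
\end{itemize}

\section{Main Results}

We first record two facts about a single period and then state the theorem. Afterwards we discuss bisection, and relaxed optima that charge and discharge at the same time.

\subsection{Control Policy}

Let $[y]_a^b=\max\{a,\min\{y,b\}\}$ and $\varphi_t(z)=\sup\{y:o_t(y)\le z\}$, with $\sup\emptyset=-\infty$. The policy of~\cite{xu} and its simulated SoC are
\begin{align}
p_t^\pi(x)&=[\varphi_t(-x/\eta)]_0^P+[\varphi_t(-x\eta)]_{-P}^0,\label{pol}\\
\sigma_t(x)&=\sigma_{t-1}(x)+d(p_t^\pi(x)),\qquad\sigma_0(x)=e_0.
\end{align}
We omit the argument $x$ when it is fixed. If $g\in\partial O_t(p)$, then $o_t\le g$ to the left of $p$ and $o_t\ge g$ to the right, so
\begin{equation}\label{inv}
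\varphi_t(z)<p\ \Rightarrow\ z\le g,\qquad \varphi_t(z)>p\ \Rightarrow\ z\ge g.
\end{equation}

\begin{proposition}\label{one}
Fix $t\in\mathcal T$ and $x\in\mathbb R$.
\begin{enumerate}
\item[(a)] Let $\theta$ support $p$. If $p_t^\pi<p$ then $x\ge\theta$, and if $p_t^\pi>p$ then $x\le\theta$.
\item[(b)] If $x\ge0$ or $\eta=1$, then $x$ supports $p_t^\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Compare \eqref{pol} term by term with $p=[p]_0^P+[p]_{-P}^0$. If $p_t^\pi<p$, then either $p>0$ and $\varphi_t(-x/\eta)<p$, or $p>-P$ and $\varphi_t(-x\eta)<p$. By \eqref{inv} and the left column of \eqref{supp},
\[
-x/\eta\le g\le-\theta/\eta\quad\text{or}\quad-x\eta\le g\le-\theta\eta,
\]
so $x\ge\theta$. If $p_t^\pi>p$, the right column gives the reversed inequalities.

(b) Here $a=-x/\eta\le b=-x\eta$, so
\[
h(p)=O_t(p)-a\max\{p,0\}-b\min\{p,0\}
\]
is convex, and \eqref{supp} with $\theta=x$ is the first-order condition for $p$ to minimize $h$ on $[-P,P]$. By \eqref{inv}, the two terms of \eqref{pol} minimize $h$ on $[0,P]$ and on $[-P,0]$, respectively. Since $\varphi_t(a)\le\varphi_t(b)$, one of them is the common endpoint $0$. The other equals $p_t^\pi$ and therefore minimizes $h$ on the whole interval.
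\end{proof}

Part (b) will be needed only for ties.

\subsection{Main Theorem on the Lagrangian Dual}

The simulation \emph{exits} at the first $t\in\mathcal T$ with $\sigma_t\notin[0,E]$, if there is one. It \emph{touches} a bound if $\sigma_t\in\{0,E\}$ at some $t\in\mathcal T$ when it has not yet exited.

\begin{theorem}\label{main}
Fix a KKT solution and $x\in\mathbb R$. Assume at least one of the following:
\begin{itemize}
\item (A) the simulation does not touch a bound;
\item (B) $x\ge0$ or $\eta=1$;
\item (C) $\theta_0,\dots,\theta_T\ge0$.
\end{itemize}
Then the three statements below hold. When the simulation touches a bound, the KKT solution may first have to be replaced by another one that has $\theta_0=x$.
\begin{enumerate}
\item If the simulation exits above $E$, or does not exit and $x>-c_T(\sigma_T)$, then $x\ge\theta_0$.
\item If the simulation exits below $0$, or does not exit and $x<-c_T(\sigma_T)$, then $x\le\theta_0$.
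\item If the simulation does not exit and $x=-c_T(\sigma_T)$, then $x=\theta_0$.
\end{enumerate}
In particular, no replacement is needed if $\theta_0$ is unique.
\end{theorem}

Statements 1)--3) are those of~\cite[Theorem~3]{xu}, where $\theta_0$ is treated as unique and (A)--(C) do not appear. The only situation we exclude combines an exact touch, a negative trial price, losses and a negative multiplier. Section~IV-B shows that the original statement can be false there.

The proof is in the Appendix, and its idea is as follows. An overflowing simulation must overtake the optimal SoC at some first time $s$. It gains more energy in that period, so $x\ge\theta_{s-1}$. Before $s$ the optimal SoC lies at or above the simulated one. Unless the simulation touches zero, the optimal storage is therefore not empty and its price cannot fall. Hence
\[
x\ge\theta_{s-1}\ge\theta_0 .
\]

\subsection{Solution Algorithm}

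Theorem~\ref{main} justifies bisection even when the multiplier is not unique. Suppose that $[L,R]$ contains the $\theta_0$ of some KKT solution, and that $L\ge0$ or $\eta=1$. Repeat these steps:
\begin{enumerate}
\item Simulate at $x=(L+R)/2$ until the exit or time $T$.
\item Set $R=x$ in case 1) of the theorem, set $L=x$ in case 2), and return $x$ in case 3).
\end{enumerate}
The new interval again contains an initial multiplier, either the previous one or $x$ itself. Each halving takes at most $T$ policy evaluations and constant working memory, as in~\cite{xu}.

\subsection{Simultaneous Charging and Discharging}

An optimum of \eqref{prob} may have $p_t^+p_t^->0$, which the KKT system of~\cite{xu} does not describe. Under (B), Theorem~\ref{main} also holds when such solutions are admitted. The states then follow \eqref{dyn}, and (K1) says that $(p_t^+,p_t^-)$ minimizes
\[
O_t(u-v)-\theta_{t-1}(\eta v-u/\eta)\quad\text{over }(u,v)\in[0,P]^2 .
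\]
By Proposition~\ref{one}(b), the positive and negative parts of $p_t^\pi$ minimize the same expression at price $x$. Adding the two minimality inequalities gives
\[
(x-\theta_{t-1})\big[(\sigma_t-\sigma_{t-1})-(e_t^*-e_{t-1}^*)\big]\ge0 .
\]
This takes the place of Proposition~\ref{one}(a) at the crossing, and the rest of the proof is unchanged.

\section{Numerical Examples}

Both qualifications can be checked by hand on one data set. Take $T=6$, $P=1$, $E=2$, $e_0=0$, $C_T(e)=e$, and
\begin{gather*}
O_1(p)=\max\{p,0\},\qquad O_6(p)=p/2,\\
O_2(p)=\dots=O_5(p)=2p .
\end{gather*}
Let $x=-1/8$ and $\eta\in\{1,1/2\}$. The policy idles in period~1 and charges at full power afterwards, so $\sigma_t=(t-1)\eta$. The simulation touches $0$ and later exits above $E$.

\subsection{Non-unique Lagrangian Dual}

For $\eta=1$ and any $\theta_0\in[-1,0]$, a KKT solution is
\begin{align*}
p^*&=(0,-\tfrac12,-\tfrac12,-\tfrac12,-\tfrac12,1),\\
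\theta&=(\theta_0,-2,-2,-2,-2,-1,-1).
\end{align*}
Statement 1) fails for $\theta_0=0$, so the replacement in Theorem~\ref{main} is needed. Also $p_2^\pi(\theta_1)=1$, which is infeasible from an empty storage. Thus the identity $p_t^*=p_t^\pi(\theta_{t-1})$ used in~\cite{xu} can fail for piecewise linear costs.

\subsection{Negative Trial Price with Losses}

For $\eta=1/2$, a KKT solution is
\[
p^*=(0,-1,-1,-1,-1,1),\qquad\theta=(0,-1,\dots,-1).
\]
Every KKT solution has $p_1^*\le0$ because $e_0=0$, so \eqref{supp} gives $g\ge-2\theta_0$. If $p_1^*<0$ then $g=0$, and if $p_1^*=0$ then $g\le-\theta_0/2$. Either way $\theta_0\ge0>x$. Statement 1) therefore fails for every KKT solution, and the assumption that one of (A)--(C) holds cannot be removed.

\section{Conclusion}

The Lagrangian test of~\cite{xu} follows from one comparison, made where the simulated and optimal trajectories first cross. Only an exact touch of a bound can defeat this comparison. If that happens with a nonnegative trial price, lossless storage or nonnegative multipliers, then the trial price is itself an initial multiplier.

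\appendix[Proof of Theorem~\ref{main}]

Suppose that the hypothesis of 1) or 3) holds. Let $s$ be the first $t\in\mathcal T$ with $\sigma_t>e_t^*$, or $s=T+1$ if there is none. Since $e_t^*\le E$, an exit above $E$ cannot precede $s$. Hence
\begin{equation}\label{order}
0\le\sigma_t\le e_t^*\qquad(1\le t<s).
\end{equation}

We claim that $x\ge\theta_{s-1}$. If $s\le T$, then $\sigma_{s-1}\le e_{s-1}^*$ and $\sigma_s>e_s^*$, so $p_s^\pi<p_s^*$, and (K1) and Proposition~\ref{one}(a) give the claim. If $s=T+1$, there is no exit, and \eqref{order} and (K3) give
\[
x\ge-c_T(\sigma_T)\ge-c_T(e_T^*)=\theta_T .
\]

If nevertheless $x<\theta_0$, then $\theta_{r-1}>x\ge\theta_r$ for some $1\le r<s$. The price falls at $r$, so (K2) and \eqref{order} force $\sigma_r=e_r^*=0$. This is a touch, so (A) fails. Under (C) we have $x\ge\theta_r\ge0$, so (B) holds in any event. Now replace
\[
(p_t^*,e_t^*,\theta_{t-1})\ \text{ by }\ (p_t^\pi,\sigma_t,x)\qquad(1\le t\le r).
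\]
The new schedule is feasible by \eqref{order} and $\sigma_r=e_r^*$. It satisfies (K1) by Proposition~\ref{one}(b). It satisfies (K2) because the price stays at $x$ until it moves to $\theta_r\le x$ with the storage empty. Condition (K3) is unaffected. We have thus obtained a KKT solution whose initial price is $x$.

Under the hypothesis of 2) or 3), argue symmetrically from the first $s$ with $\sigma_s<e_s^*$. Then $e_t^*\le\sigma_t\le E$ for $1\le t<s$, and $x\le\theta_{s-1}$. If $x>\theta_0$, then $\theta_{r-1}<x\le\theta_r$ for some $1\le r<s$, which forces $\sigma_r=e_r^*=E$. Again (B) holds, and the same replacement works with the storage full.

So, unless a touch has produced a KKT solution with initial price $x$, hypothesis 1) gives $x\ge\theta_0$, hypothesis 2) gives $x\le\theta_0$, and hypothesis 3) gives both. \hfill$\square$

\end{document}
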